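# When Can a Lipschitz Encoder Make the Latent Space a Gaussian Mixture?

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent approach to certified robustness assumes a Lipschitz encoder whose latent distribution is close, in KL divergence, to a Gaussian mixture. We ask which data distributions admit such an encoder, and with what Lipschitz constant. For well-separated isotropic mixtures, we bound the smallest attainable divergence from above and below by two quantities that make no reference to Gaussianity: a square loss and a measure of within-class crowding. The bounds agree up to dimension-free constants, a small additive error, and a shift by one in an exponent. Our main theorem shows that any uncrowded representation can be made Gaussian by a head whose Lipschitz constant does not depend on the dimension. In particular, every density on $\mathbb R^n$ bounded by one has an $O(1)$-Lipschitz image in $\mathbb R^{n-1}$ within KL divergence $n^{-100}$ of the standard Gaussian. For certification, Gaussian latent structure costs no radius when the classes are separated and uncrowded. When the Bayes error is positive, it caps the certified radius in terms of the spread within the classes, however far apart they are.

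## 1 Introduction

Structure in the data can be turned into robustness guarantees. Pal et al. [14] relate the existence of a robust classifier to localization of the class conditionals. Emmanouilidis et al. [6] make this idea practical. Their GenELLIPS classifier passes the input through an encoder, models the latent distribution as a Gaussian mixture, and divides a closed-form latent certificate by a Lipschitz constant of the encoder.

The encoder in this pipeline has two tasks that compete. It must reshape each class into a Gaussian, which may require stretching the input space, and every stretch weakens the certificate. In [6] the encoder is obtained by fine-tuning, and its existence is a hypothesis of the theory. This leads to our question:

> *Which data distributions can an $L$-Lipschitz encoder map close to a Gaussian mixture, and how much certified radius does this requirement cost?*

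**Key idea.** There are two evident obstructions. A Lipschitz map cannot pull interleaved classes apart, and it cannot spread out a class whose points crowd together. We show that, up to constants, these are the only obstructions. No smoothness, log-concavity, independence or moment condition is needed.

**Our approach.** We write the encoder as a map that separates the classes plus a head that imitates Gaussian noise, using only the randomness in the data. The head is one realization of a Gaussian random field. This works when the field is nearly uncorrelated at typical pairs of data points. We obtain the decorrelation at constant Lipschitz cost from a Wasserstein projection in the convex order.

**Contributions.**

1. *Necessary and sufficient conditions.* We give two-sided bounds on the least KL divergence attainable at a given Lipschitz constant, for every data distribution (Theorems 3.1 and 3.2, Corollary 3.3).
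2. *A nonlinear central limit theorem.* Every bounded density on $\mathbb R^n$ has a nearly Gaussian image in dimension $n-1$ under a map with dimension-free Lipschitz constant (Corollary 3.4).
3. *The cost for certification.* We convert any robust classifier into a GenELLIPS classifier, and we prove a ceiling on the certificate that is attained under label noise (Theorems 4.1 and 4.2).

## 2 Preliminaries and Background

### 2.1 Setup & Preliminaries

Let $(X,Y)$ take values in $\mathbb R^D\times[K]$, with priors $\pi_i>0$ and class conditionals $P_i$. Let $X'\sim P_Y$ be independent of $X$ given $Y$, and let $\mathbb E'$ denote expectation over $X'$ alone. We write $|\cdot|$ for the Euclidean norm and $\mathbb B(x,r)$ for a closed ball. All maps are Borel. Constants $C$ are universal, and constants $C_s$ depend only on $s$.

Fix means $\mu_1,\dots,\mu_K\in\mathbb R^d$. Let $Q$ be the law of a pair $(Z,Y)$ with $Y\sim\pi$ and $Z\mid Y\sim\mathcal N(\mu_Y,I_d)$. These components are the target of the ImageNet fine-tuning loss in [6]. The means are *$\Delta$-balanced* if all their pairwise distances lie in $[\Delta,2\Delta]$.

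**Definition 2.1 (Latent divergence and square loss).** For $f,v:\mathbb R^D\to\mathbb R^d$, let
$$\mathsf{KL}(f)=\sum_i\pi_i\,\mathrm{KL}\big(f_\#P_i\,\|\,\mathcal N(\mu_i,I_d)\big),\qquad \mathsf S(v)=\mathbb E|v(X)-\mu_Y|^2 .$$

Thus $\mathsf{KL}(f)$ is the divergence of the law of $(f(X),Y)$ from $Q$. It dominates the divergence between unlabelled distributions used in [6]. We keep the labels because accuracy depends on them.

**Definition 2.2 (Crowding).** The crowding of order $m$ of a representation $g:\mathbb R^D\to\mathbb R^n$ is
$$\mathsf H_m(g)=\mathbb E\log\left(1+\mathbb E'\Big(\frac{\sqrt n}{|g(X)-g(X')|}\Big)^{m}\right)\in[0,\infty].$$

Crowding is small when few points of the same class lie within distance $\sqrt n$ of a typical point, with closer points weighted more heavily.

**Definition 2.3 (Robust classifier, [14]).** A classifier is $(r,\delta)$-robust if, with probability at least $1-\delta$, it equals $Y$ on all of $\mathbb B(X,r)$.

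### 2.2 Prior Art & Closely Related Works

The closest results on Gaussian images of general measures concern linear maps. Under moment conditions, typical marginals are nearly Gaussian in a weak metric up to dimension of order $\log n/\log\log n$, and this order is sharp [13]. Isotropic log-concave measures have marginals of dimension $n^c$ that are Gaussian in total variation, and even pointwise [5, 10]. Orthogonal projections cannot reach proportional dimension, even for a Euclidean ball [4]. Nonlinear Gaussianization [3] applies to general densities, but comes with no dimension-free Lipschitz bound. Contraction theorems such as Caffarelli's [2] map the Gaussian to a structured target, which is the opposite direction.

We use the following theorem, whose non-compact case is also due to [1].

**Theorem 2.4 (Gozlan and Juillet [8, Theorem 1.2]).** Let $\sigma,\nu$ be probability measures on $\mathbb R^N$ with finite second moments. Among couplings $(U,Z)$ of $\sigma$ and $\nu$, the cost $\mathbb E|U-\mathbb E[Z\mid U]|^2$ has a minimizer. There is a $1$-Lipschitz map $T:\mathbb R^N\to\mathbb R^N$ such that every minimizer satisfies $\mathbb E[Z\mid U]=T(U)$ almost surely.

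The sources of the other ideas in our proofs are given in Appendix A.

## 3 Conditions for the Existence of a Gaussian Mixture Encoder

We begin with what an approximately Gaussian latent space implies.

**Theorem 3.1 (Necessary conditions).** Let $d\ge2$ and $f:\mathbb R^D\to\mathbb R^d$.

1. There is a universal $C_0$ such that, for every $\lambda>0$,
$$\mathsf H_{d-1}(\lambda f)\le\mathsf{KL}(f)+(C_0/\lambda)^{d-1}.$$
2. If the means are $\Delta$-balanced, there is a $2$-Lipschitz map $\Pi:\mathbb R^d\to\mathbb R^d$ with
$$\mathsf S(\Pi\circ f)\le256\big(\mathsf{KL}(f)+Ke^{-\Delta^2/64}\big).$$

Our main result is the converse.

**Theorem 3.2 (Sufficient conditions).** Let $s\ge1$ be an integer, $n\ge d\ge1$ and $\log K\le s\sqrt d$. For all means, and all maps $v:\mathbb R^D\to\mathbb R^d$ and $g:\mathbb R^D\to\mathbb R^n$, there is a $C_s$-Lipschitz head $F:\mathbb R^n\to\mathbb R^d$ such that
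$$\mathsf{KL}(v+F\circ g)\le\mathsf S(v)+12\,\mathsf H_d(g)+(2d)^{-s}.$$

One may think of $g$ as a frozen pretrained encoder. A single deterministic head serves all classes, even when they overlap. Its Lipschitz constant does not depend on $D$, $n$, $d$, $K$ or the data.

To combine the theorems, let $\mathsf{KL}^*(L)$, $\mathsf S^*(L)$ and $\mathsf H_m^*(L)$ be the infima of the three functionals over $L$-Lipschitz maps. For $\mathsf H_m^*$, any output dimension $n\ge m$ is allowed.

**Corollary 3.3 (The least attainable divergence).** Let $d\ge2$ and $\log K\le s\sqrt d$, and let the means be $\Delta$-balanced. For every data distribution and every $L>0$,
$$\mathsf{KL}^*(L)\le\mathsf S^*(L/2)+12\,\mathsf H^*_d(L/C_s)+(2d)^{-s},$$
$$\mathsf{KL}^*(L)\ge\tfrac1{512}\big[\mathsf S^*(2L)+\mathsf H^*_{d-1}(C_sL)\big]-(2d)^{-s}-Ke^{-\Delta^2/64}.$$
Moreover, for $m\le D$,
$$\mathsf H_m\big(L\sqrt{D/m}\cdot\mathrm{id}\big)\le\mathsf H^*_m(L)\le\mathsf H_m(L\cdot\mathrm{id}).$$

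Suppose the inputs are frozen features of dimension $D=O(d)$. The last display then makes the crowding term an explicit function of the within-class distances, up to a constant factor in $L$.

Neither of the orders $d-1$ and $d$ can be replaced by the other. The identity map on a standard Gaussian class has $\mathsf{KL}=0$ and $\mathsf H_d=\infty$. The natural measure on a self-similar Cantor set of dimension $d-\frac12$ has $\mathsf H_{d-1}(\mathrm{id})<\infty$, but all its Lipschitz images in $\mathbb R^d$ are singular.

The case of one class is of independent interest.

**Corollary 3.4 (Nonlinear central limit theorem).** Let $n\ge2$, and let $P$ be a probability measure on $\mathbb R^n$ with density at most $M^n$. For every integer $s\ge1$ there is a $C_sM$-Lipschitz map $F:\mathbb R^n\to\mathbb R^{n-1}$ with
$$\mathrm{KL}\big(F_\#P\,\|\,\mathcal N(0,I_{n-1})\big)\le n^{-s}.$$

This covers the uniform distribution on any measurable set of volume one. It also covers every isotropic log-concave measure, for which $M\le C$ by the slicing theorem [11]. The factor $M$ is necessary, by the Poincaré inequality for $\mathcal N(0,M^{-2}I_n)$.

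## 4 The Cost of Gaussian Structure for Certified Robustness

In this section the priors are equal, $2\le K\le d+1$, and the means form a regular simplex with edge length $\Delta$. Put $e_{ij}=(\mu_j-\mu_i)/|\mu_j-\mu_i|$. The latent classifier of [6] is then the nearest-mean rule. Counting misclassified points as zero, the GenELLIPS certificate is
$$R(x,y)=\frac1{L_x}\Big(\frac\Delta2-\max_{j\ne y}\langle f(x)-\mu_y,e_{yj}\rangle\Big)_+ ,$$
where $L_x$ is the Lipschitz bound used for the encoder $f$ at $x$.

### 4.1 Converting a Robust Classifier

**Theorem 4.1.** Suppose that an $(r,\delta)$-robust classifier exists, and let $g:\mathbb R^D\to\mathbb R^n$ be Lipschitz with $n\ge d$. Then there is an encoder $f$ with
$$\mathrm{Lip}(f)\le L:=\frac{\Delta}{2r}+C_s\mathrm{Lip}(g),\qquad \mathsf{KL}(f)\le\varepsilon:=\delta\Delta^2+12\,\mathsf H_d(g)+(2d)^{-s}.$$
Take $L_x=L$. For every $t>0$, with probability at least $1-\varepsilon-Ke^{-t^2/2}$,
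$$R(X,Y)\ge r\cdot\frac{\Delta-2t}{\Delta+2C_s\,r\,\mathrm{Lip}(g)} .$$

When $\delta=0$, we may let $\Delta\to\infty$ without changing $\varepsilon$. The certificate then approaches the full radius $r$.

### 4.2 A Ceiling under Positive Bayes Error

Let $r_*(x,y)$ be the smallest radius $r$ with $P_y(\mathbb B(x,r))\ge e^{-d}$. It depends only on the class $y$ and the point $x$.

**Theorem 4.2.** Let $d\ge2$, let the Bayes error be $\beta>0$, and let $\mathsf{KL}(f)\le\varepsilon$. Suppose that, almost surely, $L_X$ is a valid Lipschitz bound for $f$ on $\mathbb B(X,r_*(X,Y))$. Any global bound qualifies. Then, with probability at least $0.98-2\varepsilon$,
$$R(X,Y)\le C\,r_*(X,Y)\sqrt{\frac{\varepsilon/\beta+\log(K/\beta)}{d}} .$$

The two theorems match in a simple example. Take two equally likely clusters in $\mathbb R^{d+1}$, each Gaussian with identity covariance, with centers at distance $4r$. Flip each label with probability $\beta\le\frac14$. For large $r$, an $(r,2\beta)$-robust classifier exists. Suppose that
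$$\max\{C\beta\log(1/\beta),\,4(2d)^{-s}\}\le\varepsilon\le0.1 .$$
Since $r_*=O(\sqrt d)$ at typical points, Theorem 4.2 bounds the median certificate by $C\sqrt{\varepsilon/\beta}$, for every $\Delta$ and every encoder. Theorem 4.1 attains this order with $\Delta^2=\varepsilon/(4\beta)$ and $g=C_s\cdot\mathrm{id}$, whose crowding is bounded in (9) below. So the best median certificate is $\Theta_s(\sqrt{\varepsilon/\beta})$, while the true robust radius $r$ can be arbitrarily large.

## 5 Conclusion

Up to constants, a Lipschitz encoder with an isotropic Gaussian mixture latent space exists exactly when Lipschitz maps can fit the labels in mean square and keep each class uncrowded. The Gaussian shape of the classes places no further condition on the data. It does constrain the certificate. Gaussian tails leave little room for mislabelled points, so any positive Bayes error limits the distance between the latent means.

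## References

[1] J. Backhoff-Veraguas, M. Beiglböck, G. Pammer. Existence, duality, and cyclical monotonicity for weak transport costs. *Calc. Var. PDE*, 2019.

[2] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.

[3] S. Chen, R. Gopinath. Gaussianization. *NeurIPS*, 2000.

[4] P. Diaconis, D. Freedman. A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.*, 1987.

[5] R. Eldan, B. Klartag. Pointwise estimates for marginals of convex bodies. *J. Funct. Anal.*, 2008.

[6] K. Emmanouilidis, T. Ding, N. Nguyen, N. Loizou, R. Vidal. Certified robustness from approximate Gaussian mixture structures in pretrained latent spaces. arXiv:2605.25352, 2026.

[7] D. Geman, J. Horowitz. Occupation densities. *Ann. Probab.*, 1980.

[8] N. Gozlan, N. Juillet. On a mixture of Brenier and Strassen theorems. *Proc. London Math. Soc.*, 2020. arXiv:1808.02681.

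[9] R. Impagliazzo, L. Levin, M. Luby. Pseudo-random generation from one-way functions. *STOC*, 1989.

[10] B. Klartag. Power-law estimates for the central limit theorem for convex sets. *J. Funct. Anal.*, 2007.

[11] B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025.

[12] J. Liu. Minoration via mixed volumes and Cover's problem for general channels. *Probab. Theory Related Fields*, 2022.

[13] E. Meckes. Projections of probability distributions: a measure-theoretic Dvoretzky theorem. arXiv:1102.3438, 2011.

[14] A. Pal, J. Sulam, R. Vidal. Adversarial examples might be avoidable: the role of data concentration in adversarial robustness. *NeurIPS*, 2023.

[15] A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

[16] A. Salmona, V. De Bortoli, J. Delon, A. Desolneux. Can push-forward generative models fit multimodal distributions? arXiv:2206.14476, 2022.

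[17] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

[18] T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.

[19] R. Zhao, Y. Chen, J. Zhang, Z. Zou, T. Che. Shared Gaussianization: what Gaussian regularizers certify about contrastive learning, and what they miss. arXiv:2610.10299, 2026.

# Supplemental Material

## A Additional Related Work

The pair $(\mathsf S,\mathsf H)$ resembles the alignment and uniformity losses of [18]. The relation between Gaussian regularizers and contrastive losses is studied in [19]. Lower bounds on Lipschitz constants for maps from a Gaussian to a mixture appear in [16].

Extracting randomness with a nearly pairwise independent random map is the idea of the leftover hash lemma [9]. Controlling the image of a measure under a Gaussian field by an energy integral is classical in the theory of occupation densities [7]. Lemma D.1 uses random Fourier features [15]. Step 2 of Lemma D.2 is a Sudakov-type lower bound for measures. Such bounds appear in work of Liu [12], and we learned the approach through Bayesian estimation in a Gaussian channel from work of Zadik. The new ingredient is the use of this bound to show that the contraction in Theorem 2.4 sends almost no mass near the origin.

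## B Limitations

The constants are very large, and the head is built from the population distribution. We make no claim about efficient training and report no experiments. The targets have a common isotropic covariance, and the necessary conditions concern the labelled divergence. We do not know whether the error $(2d)^{-s}$ can be made exponentially small, or whether Corollary 3.4 holds with output dimension $n$.

## C Proof of Theorem 3.1

We use the Donsker–Varadhan inequality: for every measurable $h\ge0$,
$$\mathbb E\,h(f(X),Y)\le\mathsf{KL}(f)+\log\mathbb E_Q\,e^{h(Z,Y)}.\tag{1}$$

**Part 1.** Let $\xi\sim\mathcal N(0,I_d)$. A ball of given radius has the largest Gaussian measure when it is centered at the origin. With Stirling's formula, this gives, for every $a\in\mathbb R^d$,
$$\mathbb E|\xi-a|^{-(d-1)}\le\mathbb E|\xi|^{-(d-1)}=\frac{2^{-(d-1)/2}\sqrt\pi}{\Gamma(d/2)}\le\Big(\frac{C_0}{\sqrt d}\Big)^{d-1}.$$
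Apply (1) to
$$h(z,i)=\log\Big(1+\int\Big(\frac{\sqrt d}{\lambda|z-f(x')|}\Big)^{d-1}P_i(dx')\Big).$$
The left side is $\mathsf H_{d-1}(\lambda f)$, and Tonelli's theorem gives $\mathbb E_Qe^h\le1+(C_0/\lambda)^{d-1}$.

**Part 2.** Let $e_{ij}$ be the unit vector from $\mu_i$ towards $\mu_j$, and let
$$\Gamma_i=\{z:\langle z-\mu_i,e_{ij}\rangle\le\Delta/4\text{ for all }j\ne i\}.$$
For $z\in\Gamma_i$ and $z'\in\Gamma_j$ with $i\neq j$, we have $|z-z'|\ge|\mu_i-\mu_j|-\Delta/2\ge|\mu_i-\mu_j|/2$. So the map equal to $\mu_i$ on $\Gamma_i$ is $2$-Lipschitz. Extend it by Kirszbraun's theorem and project onto the convex hull of the means to obtain $\Pi$.

Now $|\Pi(Z)-\mu_Y|$ is at most $2\Delta$ and vanishes when $Z\in\Gamma_Y$. Also $Q(Z\notin\Gamma_Y)\le Ke^{-\Delta^2/32}$. Hence
$$\mathbb E_Q\exp\big(|\Pi(Z)-\mu_Y|^2/256\big)\le1+Ke^{-\Delta^2/64},$$
and (1) completes the proof. ∎

## D Proof of Theorem 3.2

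### D.1 Notation

Write $H=\mathsf H_d(g)$. We may assume that $H$ and $\mathsf S(v)$ are finite, so $g(X)\ne g(X')$ almost surely. Let $\mathbb S^{N-1}$ be the unit sphere of $\mathbb R^N$. Let $\varphi_a$ be the density of $\mathcal N(0,aI_d)$, and put $\varphi=\varphi_1$. Set $A=2^{16}$.

### D.2 Preparatory Lemmas

The first lemma folds the representation onto a sphere while keeping it uncrowded.

**Lemma D.1 (Folding).** For every $B\ge1$ there are an integer $N\in[n,C_Bn]$ and a map $\Phi:\mathbb R^n\to\mathbb S^{N-1}$ with $\mathrm{Lip}(\Phi)\le C_B/\sqrt n$ and the following property. If
$$\kappa=\langle\Phi(g(X)),\Phi(g(X'))\rangle,\qquad W=\mathbb E'\big[(1-\kappa^2)^{-d/2}\mathbf 1_{\{|\kappa|\ge1/2\}}\big],$$
then $\mathbb E\log(1+e^{Bd}W)\le3(H+e^{-Bd})$.

*Proof.* Let $J\ge4n$ and $\lambda>0$. Draw $a_1,\dots,a_J$ independently from $\mathcal N(0,I_n)$. Put $N=2J$ and
$$\Phi(x)=J^{-1/2}\Big(\cos\tfrac{\lambda\langle a_j,x\rangle}{\sqrt n},\ \sin\tfrac{\lambda\langle a_j,x\rangle}{\sqrt n}\Big)_{j\le J}.$$
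The matrix with rows $a_j$ has expected operator norm at most $2\sqrt J$, so $\mathbb E_a\mathrm{Lip}(\Phi)\le2\lambda/\sqrt n$.

Fix $x\ne x'$ in $\mathbb R^n$, and put $\tau=\lambda|x-x'|/\sqrt n$ and $\alpha=\min(1,\tau)$. For $\kappa=\langle\Phi(x),\Phi(x')\rangle$ we have
$$1-\kappa=\frac2J\sum_j\sin^2(\tau\xi_j/2),\qquad1+\kappa=\frac2J\sum_j\cos^2(\tau\xi_j/2),$$
where the $\xi_j$ are independent standard normals. The law of $\tau\xi_j/2$ modulo $\pi$ has density at most $C/\alpha$. Hence $\mathbb Ee^{-\sin^2(\tau\xi_j/2)/t^2}\le Ct/\alpha$ for all $t>0$, and the same holds for the cosine. Since $1-\kappa^2\ge1-|\kappa|$, Chernoff's bound gives
$$\mathbb P_a\big(\sqrt{1-\kappa^2}\le t\big)\le2e^{J/2}(Ct/\alpha)^J\le(C't/\alpha)^J .$$
As $J\ge4d$, integrating this tail gives $\mathbb E_a(1-\kappa^2)^{-d}\le2(C'/\alpha)^{2d}$.

If $\tau\ge2$, then $\mathbb E_a\kappa=e^{-\tau^2/2}\le\frac14$, and Hoeffding's inequality gives $\mathbb P_a(|\kappa|\ge\frac12)\le2e^{-J/32}$. If $\tau<2$, then $1/\alpha\le2/\tau$. In both cases the Cauchy–Schwarz inequality yields
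$$\mathbb E_a\big[(1-\kappa^2)^{-d/2}\mathbf 1_{\{|\kappa|\ge1/2\}}\big]\le C^de^{-J/64}+(C/\tau)^d .$$
Choose $\lambda$ and $J/n$, depending only on $B$, so that the right side is at most $e^{-2Bd}\big(1+(\sqrt n/|x-x'|)^d\big)$.

Let $I=\mathbb E'(\sqrt n/|g(X)-g(X')|)^d$. By Jensen's inequality,
$$\mathbb E_a\mathbb E\log(1+e^{Bd}W)\le\mathbb E\log\big(1+e^{-Bd}(1+I)\big)\le H+e^{-Bd}.$$
By Markov's inequality, some realization of $(a_j)$ satisfies both this bound and the Lipschitz bound up to a factor $3$. ∎

The second lemma turns a small-ball estimate at one scale into subgaussian correlations, at constant Lipschitz cost.

**Lemma D.2 (Decorrelation).** Let $k\ge1$. Let $\sigma$ be a measure on $\mathbb S^{N-1}$ of total mass at most $1$ that gives mass at most $e^{-Ak}$ to every ball of radius $\frac12$. Then there are a $16$-Lipschitz map $\theta:\mathbb S^{N-1}\to\mathbb S^N$ and a set $\mathcal B$ with $\sigma(\mathcal B)\le e^{-k}$ such that
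$$\int_{\mathcal B^c}\exp\big(k\langle\theta(y),a\rangle^2/256\big)\,\sigma(dy)\le\sqrt2\qquad\text{for all }a\in\mathbb S^N.$$

*Proof.* Assume $\sigma\ne0$, and let $\hat\sigma\ge\sigma$ be its normalization. Apply Theorem 2.4 to $\hat\sigma$ and $\nu=\mathcal N(0,I_N/k)$, obtaining an optimal coupling and a contraction $T$. Let
$$\mathcal B=\{y\in\mathbb S^{N-1}:|T(y)|<1/8\}.$$
Suppose, for a contradiction, that $\sigma(\mathcal B)>e^{-k}$. Let $\sigma_{\mathcal B}$ and $\nu_{\mathcal B}$ be the two marginals of the optimal coupling conditioned on its first coordinate lying in $\mathcal B$. Then $\nu_{\mathcal B}\le e^k\nu$, and $\sigma_{\mathcal B}$ gives mass at most $e^{-(A-1)k}$ to every ball of radius $\frac12$. Put $V(y)=y-T(y)$, so that $|V|\le9/8$ on $\mathcal B$.

*Step 1: $V$ correlates poorly with every Gaussian vector.* Let $(U,\tilde Z)$ be any coupling of $\sigma_{\mathcal B}$ and $\nu_{\mathcal B}$. Replace a fraction $t$ of the conditioned optimal coupling by this one, and leave the rest unchanged. This preserves both marginals. The derivative of the cost at $t=0$ is therefore nonnegative, which means that
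$$\mathbb E\langle V(U),\tilde Z\rangle\le\mathbb E\langle V(U),T(U)\rangle\le9/64 .$$
Talagrand's inequality [17] gives $W_2^2(\nu_{\mathcal B},\nu)\le\frac2k\mathrm{KL}(\nu_{\mathcal B}\|\nu)\le2$. By gluing, every coupling $(U,Z)$ of $\sigma_{\mathcal B}$ and $\nu$ satisfies
$$\mathbb E\langle V(U),Z\rangle\le\tfrac9{64}+\tfrac98\sqrt2<2.\tag{2}$$

*Step 2: a coupling that violates (2).* Let $U\sim\sigma_{\mathcal B}$ and $\xi\sim\mathcal N(0,I_N)$ be independent. Put $\ell=128\sqrt k$ and $O=\ell V(U)+\xi$. Given $O$, draw $U'$ independently from the conditional law of $U$. Then $(U',\xi/\sqrt k)$ is a coupling of $\sigma_{\mathcal B}$ and $\nu$.

The map $o\mapsto\mathbb E[V(U)\mid O=o]$ has Jacobian $\ell\,\mathrm{Cov}(V(U)\mid O=o)$. Gaussian integration by parts in $\xi$ therefore gives
$$\mathbb E\langle V(U'),\xi/\sqrt k\rangle=\frac{\ell}{\sqrt k}\,\mathbb E\operatorname{tr}\mathrm{Cov}(V(U)\mid O)=64\,\mathbb E|V(U)-V(U')|^2.\tag{3}$$
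The mutual information satisfies
$$I(U;U')\le I(U;O)\le\tfrac12\ell^2\,\mathbb E|V(U)|^2\le2^{14}k.$$
Let $q=\mathbb P(|U-U'|\le\frac12)$. Under $\sigma_{\mathcal B}\otimes\sigma_{\mathcal B}$, this event has probability at most $e^{-(A-1)k}$. Data processing gives $q(A-1)k-\log2\le2^{14}k$, so $q\le\frac12$. Off this event, $|V(U)-V(U')|\ge\frac12-\frac28=\frac14$. So (3) is at least $2$, contradicting (2). We conclude that $\sigma(\mathcal B)\le e^{-k}$.

*Step 3: normalization.* The map $\tilde T=\big(T,(\frac18-|T|)_+\big)$ is $\sqrt2$-Lipschitz and has norm at least $1/(8\sqrt2)$ everywhere. Hence $\theta=\tilde T/|\tilde T|$ is $16$-Lipschitz.

Let $a_0$ consist of the first $N$ coordinates of $a$. Off $\mathcal B$, we have $|\langle\theta,a\rangle|\le8|\langle T,a_0\rangle|$. Since $T$ is a conditional expectation of a vector with law $\nu$, Jensen's inequality bounds the integral in the statement by
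$$\int e^{k\langle T(y),a_0\rangle^2/4}\,\hat\sigma(dy)\le\int e^{k\langle z,a_0\rangle^2/4}\,\nu(dz)\le\sqrt2.\qquad∎$$

### D.3 Proof of the Theorem

Let $b\ge\max(512,s^2)$ be a constant depending only on $s$, to be fixed in Step 5. Put $k=bd$, $p=5(s+2)$ and $\eta=3(H+e^{-k})$. Note that $K\le e^{\sqrt k}$.

**Step 1: the good event.** Apply Lemma D.1 with $B=(A+1)b$. Write $U=\Phi(g(X))$ and $U'=\Phi(g(X'))$. The event $\mathcal G=\{W\le e^{-Ak}\}$ is determined by $(X,Y)$. Off $\mathcal G$ we have $\log(1+e^{Bd}W)\ge k$. Therefore
$$\mathbb P(\mathcal G^c)\le\eta/k,\qquad\mathbb E\log(1+W)\le\eta .$$

Let $\sigma=\mathbb P(U\in\cdot\,,\ \mathcal G)$, and fix a ball of radius $\frac12$. If class $i$ contributes to its $\sigma$-mass, the ball contains $\Phi(g(x))$ for some $(x,i)\in\mathcal G$. Every unit vector in the ball has inner product at least $\frac12$ with this point. So class $i$ contributes at most $\pi_iW(x,i)\le\pi_ie^{-Ak}$.

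Hence Lemma D.2 applies to $\sigma$. Let $\mathcal E=\mathcal G\cap\{U\notin\mathcal B\}$ and $u=\langle\theta(U),\theta(U')\rangle$. Then $\mathbb P(\mathcal E^c)\le\eta/k+e^{-k}$, and
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{ku^2/256}\big]=\sum_i\int\mathbb E\Big[\mathbf 1_{\mathcal E}\mathbf 1_{\{Y=i\}}\,e^{k\langle\theta(U),\,\theta(\Phi(g(x')))\rangle^2/256}\Big]P_i(dx')\le\sqrt2\,K.\tag{4}$$

**Step 2: the random head.** For $y\in\mathbb S^{N-1}$, let $\psi(y)=\theta(y)^{\otimes p}\otimes y$. This is a unit vector, and $\langle\psi(U),\psi(U')\rangle=\kappa u^p$. Let $G$ be a matrix with $d$ rows and independent standard normal entries, independent of the data. Define
$$F(x)=G\,\psi(\Phi(x)),\qquad f=v+F\circ g.$$

View $G$ as a multilinear form in $p+2$ arguments, each of dimension at most $N+1$. Let $\|G\|$ be its supremum over unit vectors. This is at most twice its maximum over $\frac1{2(p+2)}$-nets of the spheres, so $\mathbb E\|G\|\le C_p\sqrt N$. Changing one argument at a time gives $\mathrm{Lip}(F)\le(16p+1)\|G\|\,\mathrm{Lip}(\Phi)$. Thus
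$$\mathbb E\,\mathrm{Lip}(F)\le C_s.\tag{5}$$

**Step 3: reduction to a two-point quantity.** Fix $t\in(0,1)$ and an independent $\xi\sim\mathcal N(0,I_d)$. Let
$$w=t\,G\psi(U)+\sqrt{1-t^2}\,\xi,\qquad Z_t=v(X)+w .$$
Then $w\sim\mathcal N(0,I_d)$, and $w$ is independent of $(X,Y)$. Given $G$, the density of $Z_t$ in class $Y$ is
$$q_Y(z)=\mathbb E'\varphi_{1-t^2}\big(z-v(X')-tG\psi(U')\big).$$
Let $\mathsf{KL}_t$ be the divergence from $Q$ of the law of $(Z_t,Y)$ given $G$. Then
$$\mathbb E\,\mathsf{KL}_t=\mathbb E\log\frac{q_Y(Z_t)}{\varphi(Z_t-\mu_Y)}=\tfrac12\mathsf S(v)+\mathbb E\log\frac{q_Y(Z_t)}{\varphi(w)} .$$

Put $\rho=t^2\kappa u^p$. Given $(X,Y,X',w)$, the vector $tG\psi(U')$ has law $\mathcal N(\rho w,(t^2-\rho^2)I_d)$. Jensen's inequality, conditionally on $(X,Y,w)$, gives
$$\mathbb E\,\mathsf{KL}_t\le\tfrac12\mathsf S(v)+\mathbb E\log\Lambda,\qquad\Lambda=\frac{\mathbb E'\varphi_{1-\rho^2}\big((1-\rho)w+v(X)-v(X')\big)}{\varphi(w)}.\tag{6}$$

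**Step 4: bounding $\mathbb E\log\Lambda$.** Let $\Omega=\mathcal E\cap\{|w|^2\le k\}$. Since $\mathbb Ee^{|w|^2/4}=2^{d/2}$ and $d\le k/512$,
$$\mathbb E\big[(1+d+|w|^2)\mathbf 1_{\{|w|^2>k\}}\big]\le Ce^{-k/16}.$$

*Off $\Omega$.* Since $|\rho|\le|\kappa|$, we have $\varphi_{1-\rho^2}\le(2\pi)^{-d/2}(1-\kappa^2)^{-d/2}$ everywhere. Hence $\Lambda\le e^{|w|^2/2}(e^d+W)$, and
$$\log\Lambda\le|w|^2/2+d+\log(1+W).$$
As $w$ is independent of $\mathcal E$,
$$\mathbb E[\mathbf 1_{\Omega^c}\log\Lambda]\le\eta+\tfrac{3d}2\,\mathbb P(\mathcal E^c)+Ce^{-k/16}\le2\eta+C'e^{-k/16}.\tag{7}$$

*On $\Omega$.* The density of $w$ cancels the denominator of $\Lambda$, so
$$\mathbb E[\mathbf 1_\Omega\Lambda]=\mathbb E\Big[\mathbf 1_{\mathcal E}\int_{|z|^2\le k}\varphi_{1-\rho^2}\big((1-\rho)z+v(X)-v(X')\big)\,dz\Big].$$
If $|\kappa|<\frac12$, extend the integral to $\mathbb R^d$. Whatever the shift $v(X)-v(X')$, it then equals $(1-\rho)^{-d}$, which is at most $e^{2d|\rho|}\le e^{d|u|^p}$. If $|\kappa|\ge\frac12$, the integral is at most $e^{k/2}(1-\kappa^2)^{-d/2}$, because $(2\pi)^{-d/2}\le e^{k/2}\varphi(z)$ on the domain of integration. Since $W\le e^{-Ak}$ on $\mathcal E$,
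$$\mathbb E[\mathbf 1_\Omega\Lambda]\le\mathbb E\big[\mathbf 1_{\mathcal E}e^{d|u|^p}\big]+e^{-k}.$$

If $|u|\le k^{-1/5}$, then $d|u|^p\le k^{-s-1}$. Otherwise,
$$d|u|^p\le ku^2/512\le ku^2/256-k^{3/5}/512.$$
With (4), this gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}e^{d|u|^p}\big]\le\mathbb P(\mathcal E)+2k^{-s-1}+\sqrt2\,e^{\sqrt k-k^{3/5}/512}.$$
Finally, $\log\Lambda\le\Lambda-1$ and $\mathbb P(\Omega)\ge\mathbb P(\mathcal E)-Ce^{-k/16}$. Therefore
$$\mathbb E[\mathbf 1_\Omega\log\Lambda]\le2k^{-s-1}+\sqrt2\,e^{\sqrt k-k^{3/5}/512}+Ce^{-k/16}.\tag{8}$$

**Step 5: conclusion.** Apart from the term $6H$ in $2\eta$, the right sides of (7) and (8) depend only on $k$ and $s$, and they are $o(k^{-s})$ as $k\to\infty$. Fix $b$ so large that their sum is at most $\frac12k^{-s}$ for all $k\ge b$. By (6), for every $t\in(0,1)$,
$$\mathbb E\,\mathsf{KL}_t\le\tfrac12\big(\mathsf S(v)+12H+(2d)^{-s}\big).$$

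For each $G$, the law of $(Z_t,Y)$ converges weakly to that of $(f(X),Y)$ as $t\uparrow1$. By lower semicontinuity of the divergence and Fatou's lemma, $\mathbb E\,\mathsf{KL}(f)$ obeys the same bound.

By Markov's inequality, $\mathsf{KL}(f)$ exceeds twice this bound with probability at most $\frac12$. Likewise, $\mathrm{Lip}(F)$ exceeds three times the bound (5) with probability at most $\frac13$. Some realization of $G$ avoids both events. ∎

## E Proofs of Corollaries 3.3 and 3.4

**Corollary 3.3.** The upper bound follows from Theorem 3.2 and the inequality $\mathrm{Lip}(v+F\circ g)\le\mathrm{Lip}(v)+\mathrm{Lip}(F)\,\mathrm{Lip}(g)$.

For the lower bound, average the two lower bounds on $\mathsf{KL}(f)$ in Theorem 3.1. Take $\lambda=4^sC_0$, and use $4^{d-1}\ge2d$.

For the last display, the map $L\cdot\mathrm{id}$ is admissible. Conversely, every $L$-Lipschitz $g$ into $\mathbb R^n$ with $n\ge m$ satisfies $\sqrt n/|g(x)-g(x')|\ge\sqrt m/(L|x-x'|)$. ∎

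**Corollary 3.4.** Let $r_0$ be the radius of a ball of volume $M^{-n}$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, so $r_0\ge\sqrt n/(5M)$. Among densities bounded by $M^n$, the integral $\int|x-x'|^{-(n-1)}P(dx')$ is largest for the uniform density on $\mathbb B(x,r_0)$, where it equals $nr_0^{-(n-1)}$. Therefore
$$\mathsf H_{n-1}(\lambda M\cdot\mathrm{id})\le n\,(5/\lambda)^{n-1}.\tag{9}$$
The same bound holds with several classes if each has density at most $M^n$.

Choose $\lambda=\lambda(s)$ so that (9) is at most $n^{-s}/24$ for all $n\ge2$. Apply Theorem 3.2 with $K=1$, $\mu_1=0$, $v=0$, $d=n-1$, $g=\lambda M\cdot\mathrm{id}$, and $s+1$ in place of $s$. ∎

## F Proof of Theorem 4.1

Let $\Gamma_i$ be the set of points $x$ such that the robust classifier equals $i$ on all of $\mathbb B(x,r)$. Distinct sets $\Gamma_i$ are at distance at least $2r$, since otherwise a midpoint would receive two labels. The map equal to $\mu_i$ on $\Gamma_i$ is therefore $\frac\Delta{2r}$-Lipschitz. Extend it by Kirszbraun's theorem and project onto the simplex to obtain $v$. Then $\mathsf S(v)\le\delta\Delta^2$, and Theorem 3.2 provides $f$.

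For any measurable $E\subset\mathbb R^d\times[K]$, inequality (1) with $h=\mathbf 1_E$ gives
$$\mathbb P\big((f(X),Y)\in E\big)\le\mathsf{KL}(f)+2Q(E).\tag{10}$$
Take $E=\{(z,y):\max_{j\ne y}\langle z-\mu_y,e_{yj}\rangle>t\}$. Then $Q(E)\le\frac K2e^{-t^2/2}$. Off this event, $R\ge(\Delta/2-t)/L$, which is the stated radius. ∎

## G Proof of Theorem 4.2

**The means cannot be far apart.** Let $E$ be the error event of the nearest-mean rule. It has probability at most $Ke^{-\Delta^2/8}$ under $Q$, and at least $\beta$ under the data. Inequality (1) with $h=\frac{\Delta^2}{16}\mathbf 1_E$ gives
$$\beta\Delta^2/16\le\varepsilon+Ke^{-\Delta^2/16}.$$
Either $\Delta^2/16\le\log(K/\beta)$, or the last term is at most $\beta$. In both cases,
$$\Delta^2\le16\big(1+\varepsilon/\beta+\log(K/\beta)\big).\tag{11}$$

**The latent certificate is rarely much larger than $\Delta/2$.** For each class $y$, fix some $j\ne y$. The event $\langle Z-\mu_Y,e_{Yj}\rangle<-3$ has $Q$-probability below $0.002$. By (10), $L_XR(X,Y)\le\Delta/2+3$ except with probability $\varepsilon+0.01$.

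**The encoder must stretch each class.** Apply Theorem 3.1 with $\lambda=100C_0$ to get $\mathsf H_{d-1}(\lambda f)\le\varepsilon+0.01$. Suppose that $L_x\,r_*(x,y)\le e^{-3}\sqrt d/\lambda$. Then the ball $\mathbb B(x,r_*(x,y))$ alone makes the integrand of $\mathsf H_{d-1}(\lambda f)$ at $(x,y)$ at least
$$\log\big(1+e^{-d}e^{3(d-1)}\big)\ge1 .$$
By Markov's inequality, $L_X\,r_*(X,Y)>e^{-3}\sqrt d/\lambda$ except with probability $\varepsilon+0.01$.

Thus, with probability at least $0.98-2\varepsilon$,
$$R(X,Y)\le C\,r_*(X,Y)\,\frac{\Delta+1}{\sqrt d}.$$
Substituting (11) and using $\log(K/\beta)\ge\log2$ completes the proof. ∎
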